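\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\PID}{\textnormal{Private-ID}}

\begin{document}

\title{Differentially Private Identification of Linear Systems\\ from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of learning a linear system $x_{t+1}=Ax_t+w_t$ in $\R^d$ from one trajectory of length $T$ under differential privacy. Existing private regression methods rely on independent, bounded or low-leverage samples, and a trajectory need have none of these properties. We determine the minimax rate for Gaussian noise of known covariance and all matrices $A$ of bounded norm, stable or not. When each recorded state is protected with $\rho$-concentrated privacy, the optimal error in operator norm is of order $\sqrt{d/T}+d^{3/2}/(T\sqrt\rho)$, up to constants if $d\ge\ln T$ and up to logarithms otherwise. It is attained by a polynomial-time algorithm, \PID. We also protect each \emph{disturbance} $w_t$, although changing it may alter all later states by exponentially growing amounts. Even under this stronger requirement, privacy adds only a term of order $1/T$, up to logarithms, to the statistical error. Both results come from perturbing a regularized \emph{inverse} of the Gram matrix, whose sensitivity depends on the rank of a change in the data and not on its size.
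\end{abstract}

\section{Introduction}

System identification is the task of learning the dynamics of an environment from its observed behavior. It underlies model-based reinforcement learning, adaptive control and time series analysis. In its basic form, the learner observes one trajectory of a linear system and estimates the transition matrix. The finite-sample theory of this problem centers on least squares \cite{tsiamis}, which succeeds without mixing \cite{simchowitz}, although it is inconsistent for some explosive systems \cite{phillips,sarkar}.

Trajectories, however, are often generated by people. The state may describe the load on a power network, the stock of a pharmacy, or the condition of a patient. One may then wish to hide an individual measurement. One may also wish to hide an individual \emph{action}, such as a purchase, that enters the system as a disturbance. The second goal is harder. Unless the system is stable, it need never forget a disturbance, so one person can affect every later record.

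\emph{Differential privacy} (DP) \cite{dwork} gives a precise meaning to both goals. Private linear regression has been studied for bounded covariates \cite{wang,cai}, for independent Gaussian samples \cite{anderson}, and for data with small leverage scores and residuals \cite{brown}. An unstable trajectory can violate all of these conditions. In control, private mechanisms typically release the signals of a known system after adding calibrated noise \cite{leny,jang}, and private identification has been considered for models whose regressors are input signals \cite{wangke}. General mechanisms for correlated data add noise that grows with the mixing time \cite{song}. There is also recent work on trajectories with outliers \cite{tyagi}. To our knowledge, the minimax rate of private identification is unknown even for stable systems, and no private estimator is known to be consistent for all unstable ones. This leads us to ask: \emph{How accurately can a linear system be learned privately from one trajectory, and does the answer depend on its stability?}

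We answer this question for fully observed systems with Gaussian noise of known covariance. Our contributions are the following.
\begin{itemize}
\item First, we construct a regularized matrix inverse that is exact on well-excited data and changes little under \emph{every} low-rank perturbation. It can be privatized with no bound on the states.
\item We use it to build \PID. With state-level privacy, its error is $\widetilde O\big(\sqrt{d/T}+d^{3/2}/(T\sqrt\rho)\big)$ for every system of bounded norm and every initial state.
\item With disturbance-level privacy, its error is $O(\sqrt{d/T})+\widetilde O\big(d^{9/2}/(\rho^{3/2}T)\big)$. The privacy guarantee holds whatever the true system is.
\item Finally, we prove a matching state-level lower bound, which already holds for systems with $A^2=0$. Hence instability does not change the minimax rate. At the disturbance level we prove the larger lower bound $d^2/(T\sqrt\rho)$ on the privacy term. Its exact dependence on $d$ and $\rho$ remains open.
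\end{itemize}

Several ingredients are classical. Averaging estimates over blocks is subsample-and-aggregate \cite{nissim,smith}, and clipping around a private pilot estimate appears in \cite{karwa}. Reading dynamics from an inverse covariance matrix goes back to inverse autocorrelations \cite{cleveland}. Conditioning on alternate sites of a Markov field is Besag's coding method \cite{besag}. Rank bounds for resolvents are standard in random matrix theory \cite{bai}, as is the Fourier argument for operator Lipschitz functions \cite{peller}. Our lower bound is a score attack \cite{score,kamath}.

\section{Preliminaries}

\subsection{Linear System Identification}

The learner observes a trajectory $x=(x_0,\dots,x_T)$ in $\R^d$ generated by
\begin{equation}\label{eq:model}
x_{t+1}=Ax_t+w_t,\qquad 0\le t<T,
\end{equation}
and outputs an estimate $\hat A$. We write $\norm{\cdot}$, $\norm{\cdot}_\F$ and $\norm{\cdot}_*$ for the operator, Frobenius and nuclear norms. The following assumption is used only for accuracy.

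\begin{assumption}\label{ass}
(a) $\norm A\le M$ for a known $M\ge1$. (b) The disturbances $w_t$ are i.i.d.\ $\mathcal N(0,I_d)$. (c) The initial state $x_0$ is fixed but arbitrary.
\end{assumption}

A known positive definite noise covariance reduces to (b) by whitening. A controlled system $x_{t+1}=Ax_t+Bu_t+w_t$ with i.i.d.\ standard Gaussian inputs is also covered, because $(x_t,u_t)$ follows \eqref{eq:model} with matrix $\left[\begin{smallmatrix}A&B\\0&0\end{smallmatrix}\right]$.

Throughout, $\beta\in(0,1/2]$ is a failure probability, $C,c>0$ are absolute constants that may change from line to line, and
\[
\kappa:=1+M^2,\qquad q:=d+\ln(1/\beta),\qquad \ell:=d+\ln(T/\beta).
\]
We use four standard facts \cite{vershynin,davidson}.
\begin{enumerate}
\item[(G1)] An $m\times p$ standard Gaussian matrix, $m\ge p$, has expected norm at most $\sqrt m+\sqrt p$. Its singular values are all within $\sqrt p+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$.
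\item[(G2)] A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2K^2}$.
\item[(G3)] If a random $d\times d$ matrix $X$ satisfies $\Prob[|u^\top Xv|>s]\le2e^{-s^2/2K^2}$ for all unit $u,v$ and all $s$, then $\norm X\le CK\sqrt{d+\ln(1/\eta)}$ with probability at least $1-\eta$.
\item[(G4)] For a standard Gaussian vector $w$, $\Prob[|w^\top Qw-\operatorname{tr}Q|>s]\le2\exp(-c\min\{s^2/\norm Q_\F^2,\,s/\norm Q\})$.
\end{enumerate}

\subsection{Differential Privacy}

A mechanism $\cM$ takes as input an arbitrary sequence in $(\R^d)^{T+1}$. We consider two units of privacy.

\begin{definition}[Adjacency]
Sequences $x,x'$ are \emph{state-adjacent} if they differ at no more than one time. They are \emph{disturbance-adjacent} if, for some time $\tau$, vector $v\in\R^d$ and matrix $B\in\R^{d\times d}$,
\[
x'_t=x_t\quad(t<\tau),\qquad x'_t=x_t+B^{t-\tau}v\quad(t\ge\tau).
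\]
\end{definition}

\begin{definition}[DP and concentrated DP \cite{dwork,bun}]
Fix an adjacency relation. A mechanism $\cM$ is $(\epsilon,\delta)$-DP if $\Prob[\cM(x)\in E]\le e^\epsilon\,\Prob[\cM(x')\in E]+\delta$ for all adjacent $x,x'$ and all events $E$. It is $\rho$-zCDP if $\mathrm D_\alpha(\cM(x)\|\cM(x'))\le\rho\alpha$ for all adjacent $x,x'$ and all $\alpha>1$, where $\mathrm D_\alpha$ is the R\'enyi divergence.
\end{definition}

Disturbance-level privacy says exactly that, for every system matrix, the map from $(x_0,w_0,\dots,w_{T-1})$ to the output is private with respect to an arbitrary change of one entry. Taking $B=0$ shows that it implies state-level privacy.

We recall the following from \cite{bun}. If a statistic changes by at most $\Delta$ in Euclidean norm between adjacent inputs, then adding i.i.d.\ $\mathcal N(0,\Delta^2/\rho)$ noise to its entries is $(\rho/2)$-zCDP. The parameters add under adaptive composition and are preserved by post-processing. A $\rho$-zCDP mechanism is $4\rho$-zCDP for changes of two entries, and it is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. For $\epsilon\le1$ and $\delta\le1/2$, our upper bounds therefore hold under $(\epsilon,\delta)$-DP with $\rho=\epsilon^2/(16\ln(1/\delta))$. We assume $\rho\in(0,1]$.

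\section{Identification by Regularized Inversion}

The density of the trajectory is proportional to $\exp(-\frac12\sum_t\norm{x_{t+1}-Ax_t}^2)$. Its covariance can be exponentially large, but its inverse covariance is bounded and has the blocks $-A$ below the diagonal. We estimate these blocks.

\subsection{A Statistic with Low Sensitivity}

Let $\psi(s):=1/s$ for $s\ge1$, and $\psi(s):=3-3s+s^2$ for $0\le s\le1$. This function is twice continuously differentiable, and $0<\psi(s)\le\min\{3,1/s\}$. For $\lambda>0$ and a positive semidefinite (p.s.d.) matrix $S$, define
\[
f_\lambda(S):=\lambda^{-1}\psi(S/\lambda),
\]
where $\psi$ acts on the eigenvalues. This is the inverse of $S$ plus a data-dependent regularizer. The regularizer vanishes when $S\succeq\lambda I$.

\begin{lemma}[Sensitivity of the regularized inverse]\label{lem:rank}
There is an absolute constant $c_\psi$ such that, for all p.s.d.\ $S,S'$ and all matrices $W,W'$ of equal size,
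\begin{align}
\norm{f_\lambda(S)-f_\lambda(S')}_*&\le c_\psi\lambda^{-1}\operatorname{rank}(S-S'),\label{eq:rank}\\
\norm{f_\lambda(W^\top W)-f_\lambda(W'^\top W')}_\F&\le c_\psi\lambda^{-3/2}\norm{W-W'}_\F.\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
Put $g(r):=\psi(1/r-1)$ on $(0,1]$. It equals $r/(1-r)$ for $r\le1/2$, so it extends to a compactly supported $C^2$ function on $\R$. Fix one extension and write $g(r)=\int\hat g(\xi)e^{i\xi r}d\xi$. Since $(1+\xi^2)\hat g\in L^2$, the constant $c_\psi:=\int|\xi\hat g(\xi)|d\xi$ is finite by Cauchy--Schwarz. For symmetric $R,R'$,
\[
e^{i\xi R}-e^{i\xi R'}=i\xi\int_0^1e^{is\xi R}(R-R')e^{i(1-s)\xi R'}ds.
\]
Hence $R\mapsto g(R)$ is $c_\psi$-Lipschitz in both the nuclear and the Frobenius norm.

Now $f_\lambda(S)=g(R)/\lambda$ for $R:=(I+S/\lambda)^{-1}$. The matrix $R-R'=R(S'-S)R'/\lambda$ has rank $\operatorname{rank}(S-S')$. Its norm is at most one because $0\preceq R,R'\preceq I$. This proves \eqref{eq:rank}.

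For \eqref{eq:lip}, put $V=W/\sqrt\lambda$ and $R=(I+V^\top V)^{-1}$. The derivative of $R$ in a direction $\dot V$ is $-R(\dot V^\top V+V^\top\dot V)R$. Its Frobenius norm is at most $\norm{\dot V}_\F$, since $\norm{VR}\le1/2$.
\end{proof}

Fix a window length $L\ge2$, and stack $y_t:=(x_t;\dots;x_{t+L})\in\R^{(L+1)d}$. For a matrix $P$ with $d\times d$ blocks $P_{a,b}$, $0\le a,b\le L$, define
\[
\cT(P):=-\frac1{L-1}\sum_{i=1}^{L-1}P_{i,i-1}.
\]
We have $\langle\cT(P),X\rangle=-\langle P,J\otimes X\rangle/(L-1)$, where $J$ has ones at the positions $(i,i-1)$, $1\le i<L$, and zeros elsewhere. Since $\norm J=1$ and $\norm J_\F^2=L-1$,
\begin{equation}\label{eq:T}
\norm{\cT(P)}_\F\le\min\Big\{\frac{\norm P_*}{L-1},\ \frac{\norm P_\F}{\sqrt{L-1}}\Big\}.
\end{equation}

Given $k$ batches $I_1,\dots,I_k$ of $n$ starting times each, we set $\lambda:=1/(24\kappa)$ and compute
\begin{equation}\label{eq:F}
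S_j:=\frac1n\sum_{t\in I_j}y_ty_t^\top,\qquad F_j:=\cT(f_\lambda(S_j)),\qquad \bar F:=\frac1k\sum_{j=1}^kF_j.
\end{equation}
Inversion introduces a bias, so $\bar F$ estimates $\cK(A)$ for a known linear map $\cK$. We use two designs. In both, $n_0:=\lceil C_0\ell\rceil$ for a sufficiently large absolute constant $C_0$.

\emph{Short design.} Take $L=2$, $n=n_0$, $k=\lfloor T/4n\rfloor$ and $I_j=\{4n(j-1)+4i+1:0\le i<n\}$. The windows are disjoint triples. Set $\cK(X):=\frac{n}{n-3d-1}X$.

\emph{Long design.} Given $L\ge2$, take $n=Ln_0$, $k=\lfloor T/2n\rfloor$ and $I_j=\{2n(j-1)+i:0\le i<n\}$. Windows overlap within a batch, but different batches use disjoint sets of times. To define $\cK$, let $W\in\R^{n\times Ld}$ have rows $(w_t^\top,\dots,w_{t+L-1}^\top)$, $0\le t<n$, for i.i.d.\ standard Gaussian vectors $w_t$. Let $U:=f_{1/4}(W^\top W/n)$ and $\Lambda_{a,b}:=\E\operatorname{tr}(U_{a,b})/d$ for $0\le a,b<L$. With the convention $\Lambda_{1,-1}=0$, set
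\[
\cK(X):=\mu X+\mu'X^\top,\qquad \mu:=\frac1{L-1}\sum_{i=1}^{L-1}\Lambda_{i-1,i-1},\qquad\mu':=\frac1{L-1}\sum_{i=1}^{L-1}\Lambda_{i,i-2}.
\]
These two numbers depend only on $d,L,n$. In either design, $k\ge1$ implies $nk\ge T/8$.

\begin{lemma}[Concentration for the short design]\label{lem:short}
Under Assumption~\ref{ass}, if $k\ge1$, then $\norm{\bar F-\cK(A)}\le C\kappa\sqrt{q/T}$ with probability at least $1-\beta/4$.
\end{lemma}

\begin{proof}
Let $H:=I+A^\top A$, $\tilde x_t:=H^{1/2}x_t$ and $\tilde A:=H^{-1/2}AH^{-1/2}$. Then $\norm H\le\kappa$ and $\norm{\tilde A}\le1$. The joint density couples only consecutive states, so the states of one parity are independent given those of the other. Completing the square shows that, for $1\le t<T$, the conditional law of $\tilde x_t$ is
\begin{equation}\label{eq:cond}
\mathcal N\big(\tilde A\tilde x_{t-1}+\tilde A^\top\tilde x_{t+1},\,I\big).
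\end{equation}

Let $Z_j\in\R^{n\times2d}$ and $Y_j\in\R^{n\times d}$ have rows $(\tilde x_t^\top,\tilde x_{t+2}^\top)$ and $\tilde x_{t+1}^\top$, for $t\in I_j$. Given the even states, $Z_j$ is a fixed matrix plus a standard Gaussian matrix. Projecting onto $n-2d$ directions orthogonal to the columns of the fixed matrix leaves a standard Gaussian matrix, whose least singular value is a lower bound on $\sigma_{\min}(Z_j)$.

Given the odd states, \eqref{eq:cond} gives $Y_j=Z_jK+E_j$, where $K^\top=[\tilde A,\tilde A^\top]$ and the $E_j$ are independent standard Gaussian matrices. Let $\Pi_j$ project onto the column space of $Z_j$. Let $G_j\in\R^{(n-2d)\times d}$ represent $(I-\Pi_j)E_j$ in an orthonormal basis of the complement. The $G_j$ are i.i.d.\ standard Gaussian, and independent of the odd states and of all $\Pi_jE_j$. By (G1) and the choice of $n_0$, each batch satisfies
\begin{equation}\label{eq:good}
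\sigma_{\min}(Z_j)\ge\sqrt n/2,\qquad\sigma_{\min}(G_j)\ge\sqrt n/2,\qquad\norm{\Pi_jE_j}\le\sqrt n/4,
\end{equation}
except with probability $\beta/(20T)$.

Put $\hat K_j:=Z_j^+Y_j=K+Z_j^+E_j$, where $Z_j^+$ is the pseudoinverse. By block inversion, the inverse of $[Z_j,Y_j]^\top[Z_j,Y_j]/n$ is
\[
\begin{bmatrix}n(Z_j^\top Z_j)^{-1}&0\\0&0\end{bmatrix}+\begin{bmatrix}-\hat K_j\\I\end{bmatrix}n(G_j^\top G_j)^{-1}\begin{bmatrix}-\hat K_j\\I\end{bmatrix}^\top.
\]
Under \eqref{eq:good} we have $\norm{\hat K_j}\le\sqrt2+1/2\le2$, so this matrix has norm at most $24$. Undoing the change of coordinates gives $\norm{S_j^{-1}}\le24\kappa$. Therefore $f_\lambda(S_j)=S_j^{-1}$, and
\[
F_j=H^{1/2}U_j(\tilde A+R_j)H^{1/2},
\]
where $U_j:=f_{1/4}(G_j^\top G_j/n)$ and $R_j$ consists of the first $d$ columns of $(Z_j^+E_j)^\top$. It remains to bound three errors.

First, rotational invariance gives $\E U_j=\nu I$ for a scalar $\nu$. The $(1,1)$ entry of $n(G_j^\top G_j)^{-1}$ has the law of $n/\chi^2_{n-3d+1}$, with mean $n/(n-3d-1)$ and second moment at most $4$. Moreover, $0\preceq U_j\preceq n(G_j^\top G_j)^{-1}$, with equality on the right if $\sigma_{\min}(G_j)\ge\sqrt n/2$. By Cauchy--Schwarz, $|\nu-n/(n-3d-1)|\le2/\sqrt T$.

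Second, for unit $u,v$, the quantity $k^{-1}\sum_ju^\top U_jv$ is a $C/\sqrt{nk}$-Lipschitz function of $(G_j)_j$ by \eqref{eq:lip}. By (G2) and (G3), $\norm{k^{-1}\sum_jU_j-\nu I}\le C\sqrt{q/T}$ except with probability $\beta/20$.

Third, condition on all $G_j$ and on odd states for which every $\sigma_{\min}(Z_j)\ge\sqrt n/2$. The variables $u^\top U_jR_jv$ are then independent centered Gaussians of variance at most $\norm{U_j}^2\norm{Z_j^+}^2\le C/n$. By (G3), $\norm{k^{-1}\sum_jU_jR_j}\le C\sqrt{q/T}$ except with probability $\beta/20$.

Adding the three errors and using $H^{1/2}\tilde AH^{1/2}=A$ proves the lemma.
\end{proof}

\begin{lemma}[Concentration for the long design]\label{lem:long}
Suppose that $k\ge1$. Then $|\mu-1|\le1/4$ and $|\mu'|\le1/4$. Under Assumption~\ref{ass}, with probability at least $1-\beta/4$,
\[
\norm{\bar F-\cK(A)}\le C\kappa\Big(\sqrt{\frac qT}+\frac dL\Big),\qquad\max_j\norm{F_j-\cK(A)}_\F\le C\kappa\Big(\sqrt{\frac dL}+\frac dL\Big).
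\]
\end{lemma}

The proof needs a bound on Gaussian Hankel matrices, of a kind familiar in system identification \cite{oymak}. We prove it afterwards.

\begin{lemma}\label{lem:hankel}
For $\eta\in(0,1)$, if $n\ge CL(d+\ln(L/\eta))$, then $\norm{W^\top W/n-I}\le1/8$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
Let $D\in\R^{Ld\times(L+1)d}$ have the nonzero blocks $D_{a,a}=-A$ and $D_{a,a+1}=I$. Then $Dy_t=(w_t;\dots;w_{t+L-1})$, $\norm D^2\le2\kappa$ and $\dim\ker D=d$. The matrices $V_j:=DS_jD^\top$ depend on disjoint sets of disturbances, and each is distributed as $W^\top W/n$. Put $U_j:=f_{1/4}(V_j)$. Since $L\le T$, Lemma~\ref{lem:hankel} gives $\norm{V_j-I}\le1/8$, and hence $U_j=V_j^{-1}$, except with probability $\beta/(200T)$.

\emph{Removing the dynamics.} On this event, let $\Pi$ project onto $\ker D$. Block inversion with respect to $(\ker D)^\perp\oplus\ker D$ gives
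\[
\lim_{\gamma\to\infty}(S_j+\gamma\Pi)^{-1}=D^\top V_j^{-1}D.
\]
The limit has norm at most $3\kappa<1/\lambda$. Thus $f_\lambda(S_j+\gamma\Pi)=(S_j+\gamma\Pi)^{-1}$ for large $\gamma$. The perturbation $\gamma\Pi$ has rank $d$, so \eqref{eq:rank} and \eqref{eq:T} yield
\begin{equation}\label{eq:approx}
\norm{F_j-\cT(D^\top U_jD)}_\F\le C\kappa d/L.
\end{equation}

\emph{The mean.} Applying the same orthogonal matrix to all $w_t$ preserves their law. Hence each block of $\E U_j$ is scalar, that is, $\E U_j=\Lambda\otimes I_d$. The map $w_t\mapsto(-1)^tw_t$ also preserves the law, and it multiplies block $(a,b)$ of $U_j$ by $(-1)^{a+b}$. Hence $\Lambda_{a,b}=0$ when $a+b$ is odd. Block $(i,i-1)$ of $D^\top(\Lambda\otimes I)D$ is therefore
\[
\Lambda_{i-1,i-2}I-\Lambda_{i-1,i-1}A-\Lambda_{i,i-2}A^\top+\Lambda_{i,i-1}A^\top A=-\Lambda_{i-1,i-1}A-\Lambda_{i,i-2}A^\top.
\]
It follows that $\E\,\cT(D^\top U_jD)=\cK(A)$. We have $\norm{U_j-I}\le1/7$ on the event above, and $0\preceq U_j\preceq12I$ always. Thus $\norm{\Lambda-I}\le1/7+11/200<1/4$, which gives the bounds on $\mu$ and $\mu'$.

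\emph{The fluctuations.} Each disturbance appears in at most $L$ rows of $W$. By \eqref{eq:lip} and \eqref{eq:T}, for unit $u,v$ the quantity $u^\top\cT(D^\top U_jD)v$ is Lipschitz in the disturbances of batch $j$, with constant
\[
\frac{2\kappa}{\sqrt{L-1}}\cdot8c_\psi\sqrt{\frac Ln}\le\frac{C\kappa}{\sqrt n}.
\]
Its average over the batches is $C\kappa/\sqrt{nk}$-Lipschitz. By (G2) and (G3), the average of the matrices $\cT(D^\top U_jD)$ is within $C\kappa\sqrt{q/T}$ of $\cK(A)$ in operator norm, except with probability $\beta/10$. Likewise, all $k$ matrices are within $C\kappa\sqrt{\ell/n}\le C\kappa/\sqrt L$ of $\cK(A)$, except with probability $\beta/10$. Combine these bounds with \eqref{eq:approx} and $\norm{\cdot}_\F\le\sqrt d\norm{\cdot}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hankel}]
Let $N=n+L-1$, and set $w_t=0$ outside $0\le t<N$. Extend $W$ to a matrix $\bar W$ with one row for every integer $t$. Then $\bar W^\top\bar W$ is block Toeplitz, so
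\[
\norm{\bar W^\top\bar W-NI}\le\sup_\theta\norm{Q(\theta)},\qquad Q(\theta):=\sum_{|h|<L}e^{ih\theta}\sum_tw_{t+h}w_t^\top-NI.
\]
By Bernstein's inequality for trigonometric polynomials of degree less than $L$, the supremum is at most twice the maximum over $7L$ equally spaced frequencies. For fixed $\theta$ and unit $u\in\mathbb C^d$, $u^*Q(\theta)u$ is a centered Gaussian quadratic form. Its matrix has norm at most $2L$ and squared Frobenius norm at most $2LN$. By (G4), its modulus exceeds $N/200$ with probability at most $2e^{-cN/L}$. Taking a $1/4$-net of size $9^{2d}$, we obtain $\sup_\theta\norm{Q(\theta)}\le N/50$ except with probability $14L\,9^{2d}e^{-cN/L}\le\eta/2$.

The added rows with $t<0$ involve only the first $L-1$ disturbances, and those with $t\ge n$ involve only the last $L-1$. Each of these two groups is part of a convolution operator of norm $\sup_\theta\norm{\sum_tw_te^{it\theta}}$, where the sum runs over the corresponding disturbances. For fixed $\theta$, this norm is $\sqrt L$-Lipschitz and has mean at most $\sqrt{Ld}$. By (G2) and the same grid, both suprema are at most $\sqrt n/10$ except with probability $\eta/2$. Hence $\norm{W^\top W-nI}\le N/50+L+n/50\le n/8$.
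\end{proof}

In both designs, the bounds on the coefficients of $\cK$ give
\begin{equation}\label{eq:K}
\tfrac12\norm X\le\norm{\cK(X)}\le2\norm X\quad\text{for all }X\in\R^{d\times d}.
\end{equation}

\subsection{Private Identification}

\PID\ (Algorithm~\ref{alg}) adds Gaussian noise to $\bar F$ and inverts $\cK$. Mode S protects states. Mode D1 protects disturbances. It uses long windows, because the lasting effect of one disturbance occupies at most $d$ of the $(L+1)d$ dimensions of a window. Mode D2 refines D1 by clipping around a pilot estimate. Clipping limits the influence of the batch in which the disturbance occurs, and so permits much longer windows. Below, $C_1$ is a sufficiently large absolute constant.

\begin{algorithm}[ht]
\caption{\PID}\label{alg}
\DontPrintSemicolon
\KwIn{Trajectory $x$, norm bound $M$, privacy level $\rho$, failure probability $\beta$, mode S, D1 or D2}
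in mode S, use the short design\;
in mode D1, use the long design with $L=\lceil\sqrt T\rceil$\;
in mode D2, use the long design with $L=\lfloor\rho T/(2\ell^2n_0)\rfloor$\;
\lIf{$L<2$ or $k=0$}{\Return $\hat A=0$}
compute $F_1,\dots,F_k$ from \eqref{eq:F}\;
in mode S, set $\Delta=2c_\psi/(\lambda k)$\;
in mode D1, set $\Delta=(4c_\psi/\lambda)(d/L+1/k)$\;
\If{the mode is D2}{
obtain a pilot $\hat A_1$ by running mode D1\;
set $r=C_1\kappa(\ell^2/\sqrt{\rho T}+d/L)$ and $\Delta=4c_\psi d/(\lambda L)+2r/k$\;
replace each $F_j$ by its projection onto the Frobenius ball of radius $r$ around $\cK(\hat A_1)$\;
}
draw $\Xi\in\R^{d\times d}$ with i.i.d.\ $\mathcal N(0,\Delta^2/\rho)$ entries\;
\Return $\hat A=\cK^{-1}\big(k^{-1}\sum_jF_j+\Xi\big)$\;
\end{algorithm}

The algorithm computes one eigendecomposition per batch and runs in polynomial time in real arithmetic. The numbers $\mu,\mu'$ are expectations of bounded functions of Gaussian noise. By Hoeffding's inequality, $CT$ simulations determine them to within $c\sqrt{q/T}$ with probability $1-\beta$. Using these approximations does not affect privacy. It changes only the constants in the error bounds and adds $\beta$ to the failure probability.

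\section{Privacy and Accuracy Guarantees}

We now establish the privacy of \PID, bound its error, and show that its state-level rate cannot be improved.

\subsection{Privacy Guarantee}

\begin{thm}[Privacy]\label{thm:priv}
On arbitrary inputs, \PID\ is $\rho$-zCDP at the state level in mode S, and at the disturbance level in modes D1 and D2.
\end{thm}

\begin{proof}
The test in line 4 does not depend on the data. We show that the average in the last line changes by at most $\Delta$ in Frobenius norm between adjacent inputs.

In mode S, a state belongs to at most one window. Changing it alters at most one $S_j$, by a matrix of rank at most two. The claim follows from \eqref{eq:rank} and \eqref{eq:T}.

Now let $x,x'$ be disturbance-adjacent with parameters $\tau,v,B$. Windows with $t+L<\tau$ are unchanged. For $t\ge\tau$, the difference $y'_t-y_t$ lies in the $d$-dimensional subspace
\[
\{(u;Bu;\dots;B^Lu):u\in\R^d\}.
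\]
At most $L$ windows remain. They all contain time $\tau$, so they belong to one batch, which we call exceptional.

Let $X_j$ have rows $y_t^\top$, $t\in I_j$. Then $X_j'-X_j$ has rank at most $d+L$ for the exceptional batch, and at most $d$ for every other batch. Since
\[
n(S_j'-S_j)=X_j'^\top(X_j'-X_j)+(X_j'-X_j)^\top X_j,
\]
the rank of $S_j'-S_j$ is at most twice as large. By \eqref{eq:rank}, \eqref{eq:T} and $L-1\ge L/2$, we obtain $\norm{F_j'-F_j}_\F\le4c_\psi d/(\lambda L)$, with an extra $4c_\psi/\lambda$ for the exceptional batch. Averaging proves the claim in mode D1.

In mode D2, fix the value of the pilot. Projection onto the ball does not increase Frobenius distances, and the exceptional batch now changes by at most $2r$. This proves the claim in mode D2.

Each release is thus $(\rho/2)$-zCDP, and there are at most two releases.
\end{proof}

\subsection{Accuracy Guarantee}

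\begin{thm}[Private estimation error]\label{thm:acc}
Under Assumption~\ref{ass}, with probability at least $1-\beta$, \PID\ satisfies
\[
\norm{\hat A-A}\le C\kappa\cdot
\begin{cases}
\sqrt{q/T}+\ell\sqrt q\,/(T\sqrt\rho)&\text{in mode S},\\[2pt]
\ell^{3/2}/\sqrt{\rho T}&\text{in mode D1},\\[2pt]
\sqrt{q/T}+\ell^{9/2}/(\rho^{3/2}T)&\text{in mode D2}.
\end{cases}
\]
\end{thm}

The bounds depend on the system only through $M$. In modes S and D2, the first term is the statistical error and does not involve $\rho$. The second is the cost of privacy, and it is of lower order in $T$.

\begin{proof}
Suppose first that the algorithm stops in line 4. Then the error is at most $M\le\kappa$. In mode S this happens only if $T\le C\ell$, which implies $T\le Cq$. In modes D1 and D2 it happens only if $T\le C\ell^2$ and $\rho T\le C\ell^3$, respectively. In each case the stated bound holds for a large enough constant.

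Otherwise, (G1) gives $\norm\Xi\le C\Delta\sqrt{q/\rho}$ except with probability $\beta/4$. If no $F_j$ is moved by a projection, \eqref{eq:K} then yields
\begin{equation}\label{eq:err}
\norm{\hat A-A}\le2\norm{\bar F-\cK(A)}+C\Delta\sqrt{q/\rho}.
\end{equation}

In mode S, $\Delta\le C\kappa\ell/T$, and the result follows from Lemma~\ref{lem:short}.

In mode D1, both $d/L$ and $1/k$ are at most $C\ell/\sqrt T$. Lemma~\ref{lem:long} and \eqref{eq:err} give the result, with probability at least $1-\beta/2$.

In mode D2, the choice of $L$ gives $L\ge c\rho T/\ell^3$ and $k\ge\lfloor\ell^2/\rho\rfloor\ge\ell^2/(2\rho)$. By the D1 bound and \eqref{eq:K}, with probability at least $1-\beta/2$,
\[
\norm{\cK(\hat A_1)-\cK(A)}_\F\le C\kappa\ell^2/\sqrt{\rho T}.
\]
Also, $\sqrt{d/L}\le C\ell^2/\sqrt{\rho T}$. On the event of Lemma~\ref{lem:long}, every $F_j$ therefore lies in the clipping ball, provided $C_1$ is large enough. Finally,
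\[
\Delta\le C\kappa\big(d/L+\sqrt{\rho/T}\big),\qquad d/L\le C\ell^4/(\rho T).
\]
Substituting into \eqref{eq:err} proves the bound. The total failure probability is at most $\beta$.
\end{proof}

\subsection{Lower Bound}

\begin{thm}[Cost of privacy]\label{thm:lb}
Let $d\ge2$, $x_0=0$ and $w_t\sim\mathcal N(0,I_d)$ i.i.d. Every state-level $\rho$-zCDP estimator satisfies
\[
\sup_{\norm A\le1,\ A^2=0}\big(\E\norm{\hat A-A}^2\big)^{1/2}\ge c\min\Big\{1,\ \sqrt{\frac dT}+\frac{d^{3/2}}{T\sqrt\rho}\Big\}.
\]
At the disturbance level, $d^{3/2}$ can be replaced by $d^2$. Both statements hold for $(\epsilon,\delta)$-DP estimators, with $\epsilon$ in place of $\sqrt\rho$, if $0<\epsilon\le1$ and $\delta\le1/(128T)$.
\end{thm}

To compare this with Theorem~\ref{thm:acc}, take $\beta=1/(2T)$ and replace the output by a nearest matrix, in operator norm, of norm at most $M$. This at most doubles the error and turns the bound into one on the root mean square error. For constant $M$ and $d\ge\max\{2,\ln T\}$, the state-level minimax rate is therefore
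\[
\Theta\Big(\min\Big\{1,\ \sqrt{d/T}+d^{3/2}/(T\sqrt\rho)\Big\}\Big).
\]
For smaller $d\ge2$, the bounds agree up to logarithms. Under $(\epsilon,\delta)$-DP in the stated range, a small error $\alpha$ requires $\widetilde\Theta(d/\alpha^2+d^{3/2}/(\alpha\epsilon))$ steps, where the notation also hides a factor $\sqrt{\ln(1/\delta)}$.

\begin{proof}
Let $p=\lfloor d/2\rfloor$. For $\Theta\in\R^{p\times p}$, take $A=\left[\begin{smallmatrix}0&0\\\Theta&0\end{smallmatrix}\right]$, padded with zeros if $d$ is odd. Write $a_t,b_t\in\R^p$ for the first two parts of $x_t$. Then $b_{t+1}=\Theta a_t+\eta_t$ for $1\le t<T$, where all $a_t,\eta_t$ are independent standard Gaussian vectors. We call $(a_t,b_{t+1})$ sample $t$. The remaining coordinates of the trajectory are independent of the samples, and their law does not depend on $\Theta$.

Let $\hat\Theta$ be the corresponding block of $\hat A$, projected onto the Frobenius ball of radius $\sqrt p$. For $\norm\Theta\le1$ we have $\norm{\hat\Theta-\Theta}_\F\le\sqrt p\,\norm{\hat A-A}$. It suffices to bound $R/\sqrt p$ from below, where
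\[
R^2:=\sup_{\norm\Theta\le1}\E\norm{\hat\Theta-\Theta}_\F^2.
\]
We may assume that $R\le\sqrt p/40$.

\emph{Accuracy forces correlation with the samples.} Let $h(\Theta):=\E_\Theta\hat\Theta$, which is smooth because $\hat\Theta$ is bounded. Let $\phi$ be the density of a matrix with i.i.d.\ $\mathcal N(0,1/(64p))$ entries, and define the probability density
\[
\pi(\Theta)\propto\phi(\Theta)\min\{1,(2-2\norm\Theta)_+\}.
\]
It is Lipschitz and supported on $\norm\Theta\le1$. By (G1), $\E_\phi\norm\Theta\le1/4$, so the normalizing constant is at least $1/2$. Since $\int\norm{\nabla\phi}_\F\le8p^{3/2}$, we obtain $\int\norm{\nabla\pi}_\F\le2(8p^{3/2}+2)\le20p^{3/2}$. Integration by parts gives
\[
\int(\operatorname{div}h)\,\pi=p^2-\int\langle h(\Theta)-\Theta,\nabla\pi\rangle\ge p^2-20p^{3/2}R\ge p^2/2.
\]
Fix $\Theta$ with $\norm\Theta\le1$ and $\operatorname{div}h(\Theta)\ge p^2/2$. The score of the model is the centered matrix $\Psi:=\sum_{t=1}^{T-1}\eta_ta_t^\top$. Differentiating under the expectation, we obtain
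\begin{equation}\label{eq:score}
\E\langle\hat\Theta-\Theta,\Psi\rangle=\operatorname{div}h(\Theta)\ge p^2/2.
\end{equation}
As $\E\norm\Psi_\F^2\le Tp^2$, Cauchy--Schwarz gives $R\ge p/(2\sqrt T)$. This is the statistical term. It also shows that $T\ge p$ in the case under consideration.

\emph{Privacy limits this correlation.} Set $m=1$ at the state level and $m=p$ at the disturbance level. Split the samples into at most $2T/m$ groups of at most $m$ consecutive samples. Fix a group $\{\tau,\dots,\tau+s-1\}$, and obtain $x'$ from $x$ by resampling it independently.

If $m=1$, the two trajectories differ in two states. If $m=p$, they are almost surely disturbance-adjacent. Indeed, the differences $v_t:=x'_t-x_t$ vanish outside $\tau\le t\le\tau+s$. The $a$-parts of $v_\tau,\dots,v_{\tau+s-1}$ are linearly independent, while $v_{\tau+s}$ is nonzero and has zero $a$-part. These $s+1$ vectors are therefore linearly independent, and some matrix $B$ maps each to the next and the last to zero.

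In both cases, given $x,x'$, the laws $P,P'$ of the estimates $\hat\Theta,\hat\Theta'$ satisfy $\mathrm D_2(P\|P')\le8\rho$. Their $\chi^2$-divergence is thus at most $e^{8\rho}-1\le C\rho$. For every bounded function $z$, Cauchy--Schwarz gives
\begin{equation}\label{eq:change}
\E_Pz-\E_{P'}z\le C\sqrt\rho\,(\E_{P'}z^2)^{1/2}.
\end{equation}
Apply this to $z(\cdot)=\langle\,\cdot-\Theta,\Psi_0\rangle$, where $\Psi_0$ is the part of $\Psi$ coming from the chosen group in $x$. The entries of $\Psi_0$ are centered and uncorrelated, with variance $s\le m$, and $\Psi_0$ is independent of $\hat\Theta'$. Hence $\E z(\hat\Theta')=0$ and $\E z(\hat\Theta')^2\le mR^2$. Averaging \eqref{eq:change} over $x,x'$ shows that each group contributes at most $C\sqrt{\rho m}\,R$ to \eqref{eq:score}. Summing over the groups,
\[
\frac R{\sqrt p}\ge\frac{c\,p^{3/2}\sqrt m}{T\sqrt\rho},
\]
which is the privacy term at both levels.

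Under $(\epsilon,\delta)$-DP, the laws $P,P'$ satisfy the $(2\epsilon,4\delta)$-DP inequalities in both directions. Integrating the tails of the positive and negative parts of $z$ replaces \eqref{eq:change} by
\[
\E_Pz-\E_{P'}z\le(e^{2\epsilon}-1)\,\E_{P'}|z|+8\delta\sup|z|.
\]
Here $\sup|z|\le2\sqrt p\,\norm{\Psi_0}_\F$ and $\E\norm{\Psi_0}_\F\le p\sqrt m$. The terms involving $\delta$ sum to at most $32T\delta p^{3/2}\le p^2/4$, and the same conclusion follows with $\epsilon$ in place of $\sqrt\rho$.
\end{proof}

\section{Conclusion}

We determined the minimax rate for identifying a linear Gaussian system from one trajectory under state-level privacy, and showed that \PID\ attains it without any stability assumption. The same method protects individual disturbances at a cost of lower order in $T$. At that level, our upper and lower bounds on the privacy term still differ by polynomial factors in $d$ and $1/\rho$. Closing this gap, and treating non-Gaussian noise or an unknown noise covariance, remain open.

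\end{document}
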